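\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\langle Y_{#1}\rangle}

\title{A Short Proof that Bow-Free Graphs Can Be Recovered\\ from Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a mixed graph from a linear structural equation model with dependent, non-Gaussian errors. A theorem of Wang and Drton states that their BANG algorithm, run on population moments, generically returns the true graph whenever that graph is bow-free and acyclic. We give a short, self-contained proof of this theorem, for the same algorithm and for tests of any order $K\ge3$. The proof follows the set of error terms that occur in each residual. These sets can only shrink, and two nodes are dismissed as possible siblings only when their sets are disjoint and not joined by a bidirected edge. We never need to know that the nodes certified along the way are ancestors, and an example shows that they need not be.
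\end{abstract}

\section{Introduction}

We study causal discovery in linear models whose errors may be dependent because of unobserved confounding. The main result of \citet{wd} is that generic non-Gaussian moments determine the entire graph of such a model if it is acyclic and no confounded pair is also linked by a direct effect. More precisely, a specific algorithm, called BANG, finds the graph. We derive this result from three short lemmas and a loop invariant.

\subsection{Linear structural equation models and graphs}

Let $G$ be a graph on a finite set $V$ with directed and bidirected edges. The \emph{parents} of a node $v$ are $\pa(v)=\{u:u\to v\}$ and its \emph{siblings} are $\sib(v)=\{u:u\leftrightarrow v\}$. Throughout, $G$ is a \emph{bow-free acyclic path diagram} (BAP): it has no directed cycle, and $\pa(v)\cap\sib(v)=\emptyset$ for all $v$. In the associated linear structural equation model (SEM), the observed vector $Y$ satisfies
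\begin{equation}\label{eq:sem}
Y_v=\sum_{u\in\pa(v)}\beta_{v,u}Y_u+\eps_v,\qquad v\in V.
\end{equation}
In matrix form, $Y=BY+\eps$. The errors have mean zero and covariance matrix $\Omega$, and errors at distinct nodes are independent unless the nodes are siblings. Often more is required, for instance that $\eps_A$ and $\eps_{A'}$ be independent whenever $A$ and $A'$ are disjoint and not joined by a bidirected edge \citep{richardson}. Our proof is the same with or without such a requirement.

\subsection{Previous work}

When a BAP is known, its coefficients are generically determined by the covariance matrix of $Y$ \citep{brito}. The graph itself is not, since different BAPs can give the same Gaussian model \citep{nowzohour}. For independent non-Gaussian errors, \citet{lingam} proved that the graph is identifiable. \citet{direct} find it by testing residuals for independence, an approach that rests on the theorem of \citet{darmois} and \citet{skitovich} and that \citet{tashiro} adapted to confounding.

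The result for all BAPs is Theorem~10 of \citet{wd}, which builds on the thesis of \citet{thesis}.\footnote{Statement numbers, pseudocode and our comments on the proof of Wang and Drton all refer to the arXiv version of their paper. We have not compared it with the journal text.} Its proof uses seven auxiliary statements, which treat wrong coefficients, non-ancestors, overlooked parents and siblings separately. A three-part induction along a causal ordering then combines them. We know of no other proof. \citet{liu} extend the algorithm to multidirected edges and take its correctness as given.

The closest later work is that of \citet{tde}, who characterize when the coefficients of a \emph{known} mixed graph are identifiable. They expand residuals in terms of the errors. Their Assumption~1, which they show to be generic, says that two independent linear forms in $\eps$ can involve neither a common error nor the errors at the two ends of a bidirected edge. We borrow this condition and call it separation.

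\subsection{Contribution}

We prove the theorem of Wang and Drton without changing the algorithm or adding assumptions. The simplification comes from the choice of invariant. The original induction asserts that every certified node is an ancestor. We assert instead that every pair no longer regarded as possible siblings has separated residuals. This property persists because error terms only ever leave a residual, and it protects parents and siblings at the same time. Non-ancestors then need no separate treatment. The change also closes a gap, because the assertion about ancestors can fail for the algorithm as printed (Appendix~\ref{app}).

Three devices come from \citet{wd}: residuals formed with marginal direct effects, evaluation at $B=0$, and the isolation of one error moment of top degree. We prove what we need about each of them. The only outside facts used are Fubini's theorem and the fact that a nonzero polynomial vanishes only on a Lebesgue null set \citep{okamoto}.

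\subsection{Preliminaries}

Fix an integer $K\ge3$, and suppose that the errors have finite moments of degree $K$. The independence assumptions force certain error moments to be products of moments of lower degree. The \emph{parameters} are the edge coefficients together with the remaining error moments of degrees $2,\dots,K$. As in \citet{wd}, a statement holds for \emph{generic} parameters if it fails only on a Lebesgue null set. Among the parameters are
\[
\omega_{i,j}=\E(\eps_i\eps_j)\quad\text{and}\quad \tau_{i,j}=\E(\eps_i^{K-1}\eps_j),\qquad\text{for } i=j\text{ or }i\leftrightarrow j.
\]
Since $K\ge3$, the $\tau_{i,j}$ are distinct parameters, and none of them is an entry of $\Omega$. Being of top degree, they enter none of the products just mentioned.

Generically, every edge coefficient is nonzero and $\Omega$ is nonsingular. Then $(\eps_v)_{v\in V}$ and $(Y_v)_{v\in V}$ are two bases of one vector space. We write $\spn{C}$ for the span of $\{Y_c:c\in C\}$. Each lemma below involves only finitely many choices of nodes and sets, so a single null set serves for all of them.

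\section{Bow-free acyclic path diagrams}

\subsection{Setup}

The \emph{support} of a linear form $X=\sum_i a_i\eps_i$ is $\supp X=\{i:a_i\ne0\}$. Two forms are \emph{separated} if their supports are disjoint and no bidirected edge joins one support to the other. Separated forms are uncorrelated, and they stay separated if their supports shrink.

For $C\subseteq V\setminus\{v\}$, define
\[
\rho_v(C)=\sum_{u\in V}\eps_u\sum_{\pi}W(\pi).
\]
The inner sum runs over the directed paths $\pi$ from $u$ to $v$ that contain no node of $C$, and $W(\pi)$ is the product of the coefficients along $\pi$. The path consisting of $v$ alone has weight $1$.

\begin{lemma}\label{lem:path}
We have $\rho_v(C)\in Y_v+\spn{C}$, and $\rho_v(C)=\eps_v$ if $\pa(v)\subseteq C$. For generic parameters, the support of $\rho_v(C)$ contains $v$ and $\pa(v)\setminus C$, is disjoint from $C$, and can only shrink when $C$ grows.
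\end{lemma}

\begin{proof}
Substitute the equations \eqref{eq:sem} into $Y_v$ repeatedly, but never expand a variable $Y_c$ with $c\in C$. By acyclicity this process ends, and it writes $Y_v$ as $\rho_v(C)$ plus an element of $\spn{C}$. If $\pa(v)\subseteq C$, only the trivial path contributes to $\rho_v(C)$. Distinct paths to $v$ give distinct monomials in $B$. So, generically, the support consists exactly of the nodes that have a directed path to $v$ avoiding $C$, and the remaining claims follow.
\end{proof}

BANG maintains a working estimate $D$ of $B$, with residuals $\gamma=(I-D)Y$. To examine a set $C\subseteq V\setminus\{v\}$ of candidate parents of $v$, it computes
\begin{equation}\label{eq:delta}
\delta_v(C)^T=\E(\gamma_CY_C^T)^{-1}\,\E(\gamma_CY_v),\qquad \gamma_v(C)=Y_v-\delta_v(C)Y_C,
\end{equation}
with $\gamma_v(\emptyset)=Y_v$. Here $\delta_v(C)$ is the debiased direct effect of \citet[Equation~10]{wd}, and we suppress the dependence on $D$. In words, $\gamma_v(C)$ is the unique element of $Y_v+\spn{C}$ that is uncorrelated with $\gamma_c$ for all $c\in C$. Lemma~\ref{lem:unique} will show that the inverse in \eqref{eq:delta} exists.

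Call $D$ \emph{admissible} if there are sets $P_v\subseteq V\setminus\{v\}$ with $\gamma_v=\rho_v(P_v)$ for all $v$. The rows of such a matrix are what Wang and Drton call marginal direct effects.

\subsection{Certifying separation of residuals}

\begin{lemma}\label{lem:unique}
The following holds for generic parameters. Let $D$ be admissible, and let $C,P\subseteq V$ be disjoint. If $X\in\spn{P\cup C}$ has support disjoint from $C$ and is uncorrelated with $\gamma_s$ for all $s\in P$, then $X=0$.
\end{lemma}

\begin{proof}
Fix the sets $P_v$ that define $D$, and write $X=\sum_{u\in P\cup C}x_uY_u$. The hypotheses form a square homogeneous linear system in $x$, with one equation for each node of $P\cup C$. Its coefficients are polynomials in $(B,\Omega)$. At $B=0$ and $\Omega=I$ we have $Y=\gamma=\eps$, so the system reads $x=0$. Its determinant is therefore a nonzero polynomial.
\end{proof}

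The case $C=\emptyset$ says that $\E(\gamma_PY_P^T)$ is invertible. Hence \eqref{eq:delta} is well defined for admissible $D$, and for $v\notin P$,
\begin{equation}\label{eq:recognize}
\rho_v(P)\text{ is separated from }\gamma_s\text{ for all }s\in P
\quad\Longrightarrow\quad\gamma_v(P)=\rho_v(P).
\end{equation}

The last lemma is the only place where non-Gaussianity enters. It is a version of Assumption~1 of \citet{tde} in which one vanishing moment replaces independence.

\begin{lemma}\label{lem:moment}
The following holds for generic parameters. Let $D$ be admissible, and let each of $X$ and $Z$ be a residual of the form $\gamma_v$ or $\gamma_v(C)$. If $\E(X^{K-1}Z)=0$, then $X$ and $Z$ are separated.
\end{lemma}

\begin{proof}
Fix all parameters other than $\tau=(\tau_{i,j})$, with $(B,\Omega)$ as in Lemma~\ref{lem:unique}. There are finitely many pairs $X=\sum a_i\eps_i$ and $Z=\sum b_i\eps_i$ to consider. Their coefficients depend only on $(B,\Omega)$, so $\E(X^{K-1}Z)$ is an affine function of $\tau$.

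Suppose that $X$ and $Z$ are not separated. If their supports share a node $i$, then $\tau_{i,i}$ has coefficient $a_i^{K-1}b_i\ne0$. Otherwise there is an edge $i\leftrightarrow j$ with $a_ib_j\ne0$ and $b_i=0$, and $\tau_{i,j}$ has coefficient $a_i^{K-1}b_j\ne0$. In both cases the function vanishes only on a hyperplane. Fubini's theorem completes the proof.
\end{proof}

\begin{example}
Let $1\to2\to3$ and $1\leftrightarrow3$. The form $\rho_3(\{2\})=\eps_3$ is not separated from $Y_2$, whose support is $\{1,2\}$. It is separated from $\rho_2(\{1\})=\eps_2$. Finding the edge $1\to2$ thus shrinks a support, and this exposes the edge $2\to3$.
\end{example}

\section{Graph estimation algorithm}

Algorithm~\ref{alg:bang} collects Algorithms~1--4 of \citet{wd} in one display. The set $P_v$ holds the nodes certified as candidate parents of $v$, and $S_v$ holds the nodes still regarded as possible siblings. To \emph{dismiss} a pair $\{u,v\}$ is to delete $u$ from $S_v$ and $v$ from $S_u$. By construction, $P_v$ and $S_v$ are disjoint subsets of $V\setminus\{v\}$ after every step, and row $v$ of $D$ vanishes outside $P_v$. We call one pass through the while loop a \emph{sweep}.

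\begin{algorithm}[ht]
\caption{\label{alg:bang}BANG \citep{wd}. Residuals always refer to the current $D$.}
\begin{algorithmic}[1]
\State $D\gets0$; $l\gets1$; $P_v\gets\emptyset$ and $S_v\gets V\setminus\{v\}$ for all $v$
\While{$\max_v|S_v|\ge l$}
  \For{$v\in V$}
    \State \emph{Screen:} dismiss $\{u,v\}$ for each $u\in S_v$ with $\E(\gamma_u^{K-1}\gamma_v)=0$
    \State \emph{Certify:} let $C^\star$ be the union of all $C\subseteq S_v$ of size $l$ that pass the test
    \Statex \hspace{7em}$\E\big(\gamma_c^{K-1}\gamma_v(P_v\cup C)\big)=0$ for all $c\in C$;
    \Statex \hspace{5em}$P_v\gets P_v\cup C^\star$; $D_{v,P_v}\gets\delta_v(P_v)$; dismiss $\{u,v\}$ for each $u\in P_v$
  \EndFor
  \State $l\gets1$ if $D$ was updated in this sweep, and $l\gets l+1$ otherwise
\EndWhile
\For{$v\in V$, in a topological order for $D$, and $s\in P_v$}
  \State \emph{Prune:} if $\E\big(\gamma_c^{K-1}\gamma_v(P_v\setminus\{s\})\big)=0$ for all $c\in P_v$, then $P_v\gets P_v\setminus\{s\}$ and $D_{v,s}\gets0$
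\EndFor
\State \Return the graph with parent sets $P_v$ and sibling sets $S_v$
\end{algorithmic}
\end{algorithm}

\subsection{Graph identification}

\begin{theorem}[Wang and Drton]\label{thm:main}
Let $K\ge3$, and let $Y$ follow the linear SEM of a BAP $G$. For generic parameters, Algorithm~\ref{alg:bang}, applied to the population moments of $Y$, terminates with $D=B$ and returns $G$.
\end{theorem}

\begin{proof}
Fix generic parameters, so that Lemmas~\ref{lem:path}--\ref{lem:moment} apply.

\medskip\noindent\textbf{Step 1: The invariant.}
We claim that initially, and after every screening and every certification,
\begin{equation}\label{eq:inv}\tag{I}
\gamma_v=\rho_v(P_v)\text{ for all }v,\quad\text{and}\quad
\gamma_u,\gamma_v\text{ are separated for every dismissed pair }\{u,v\}.
\end{equation}
Initially $\gamma_v=Y_v=\rho_v(\emptyset)$, and no pair has been dismissed. Screening preserves \eqref{eq:inv} by Lemma~\ref{lem:moment}.

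Consider a certification at $v$, and let $P$ be the value of $P_v$ at its start. The pairs $\{s,v\}$ with $s\in P$ have been dismissed. Since supports shrink (Lemma~\ref{lem:path}), \eqref{eq:inv} gives
\begin{equation}\label{eq:old}
\rho_v(P\cup C)\text{ is separated from }\gamma_s\qquad\text{for all }s\in P\text{ and }C\subseteq S_v.
\end{equation}
Suppose that $C$ passes the test. By Lemma~\ref{lem:moment}, $\gamma_v(P\cup C)$ is separated from $\gamma_c$ for each $c\in C$. Because $c\in\supp\gamma_c$, the support of $\gamma_v(P\cup C)$ is disjoint from $C$. By definition, $\gamma_v(P\cup C)$ is also uncorrelated with $\gamma_s$ for $s\in P$. The form $\rho_v(P\cup C)$ has these last two properties as well, by Lemma~\ref{lem:path} and \eqref{eq:old}. The difference of the two forms lies in $\spn{P\cup C}$, so Lemma~\ref{lem:unique} shows that they are equal. Thus $\rho_v(P\cup C)$ is separated from $\gamma_c$ for each $c\in C$.

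Enlarging $C$ to $C^\star$ can only shrink the support. Together with \eqref{eq:old}, this shows that $\rho_v(P\cup C^\star)$ is separated from $\gamma_s$ for every $s\in P\cup C^\star$. By \eqref{eq:recognize}, the update of $D$ therefore replaces $\gamma_v$ by $\rho_v(P\cup C^\star)$, and it changes no other residual. The newly dismissed pairs are separated, as we have just seen, and the earlier ones stay separated because $\supp\gamma_v$ has not grown. This proves \eqref{eq:inv}.

\medskip\noindent\textbf{Step 2: The loop ends with $D=B$ and $S_v=\sib(v)$.}
By \eqref{eq:inv}, the sets $P_v$ determine $D$, so each reset of $l$ requires one of them to grow. Hence there are finitely many resets, and the loop terminates. Consider the sweeps after the last reset, or all sweeps if there is no reset. They have $l=1,\dots,L$ for some $L\ge0$. During them $D$ is constant, and at the end $|S_v|\le L$ for all $v$.

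Suppose that $D\ne B$. Let $v$ be the first node, in a topological order of $G$, with $\gamma_v\ne\eps_v$. By \eqref{eq:inv} and Lemma~\ref{lem:path}, the set
\[
C=\pa(v)\setminus P_v=\pa(v)\cap\supp\gamma_v
\]
is nonempty, and the second expression shows that it is constant during these sweeps. For $c\in C$, the residual $\gamma_c=\eps_c$ is not separated from $\gamma_v$, so $c$ stays in $S_v$ to the end. Hence $|C|\le L$, and $C$ is tested in the sweep with $l=|C|$.

At that moment, $\rho_v(P_v\cup C)=\eps_v$. This form is separated from $\gamma_s$ for $s\in P_v$ by \eqref{eq:old}, and from $\gamma_c=\eps_c$ for $c\in C$ because $G$ has no bows. So $\gamma_v(P_v\cup C)=\eps_v$ by \eqref{eq:recognize}, and $C$ passes the test because $\eps_c$ and $\eps_v$ are independent. Then $P_v$ comes to contain $\pa(v)$, and $\gamma_v$ becomes $\eps_v$. This contradicts the constancy of $D$.

Thus $D=B$ and $\gamma=\eps$ from the last reset onward, and in particular $\pa(v)\subseteq P_v$ for all $v$. By \eqref{eq:inv}, no pair of siblings has been dismissed. Every other pair has been: if $L=0$, then all $S_v$ are empty, and if $L\ge1$, then the last sweep screens with $\gamma=\eps$. So $S_v=\sib(v)$.

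\medskip\noindent\textbf{Step 3: Pruning removes exactly the non-parents.}
Pruning starts with $D=B$ and $\pa(v)\subseteq P_v\subseteq V\setminus\sib(v)$. In any such state, let $s\in P_v$ and $Z=\gamma_v(P_v\setminus\{s\})$.

If $s\notin\pa(v)$, then $Z=\eps_v$ by \eqref{eq:recognize}. The test succeeds and $s$ is removed. The matrix $D$ is unchanged, since $\beta_{v,s}=0$.

Conversely, suppose that the test succeeds. By Lemma~\ref{lem:moment}, the support of $Z$ is disjoint from $P_v$, and so is that of $Z-\eps_v\in\spn{P_v}$. Lemma~\ref{lem:unique}, with $C=P_v$ and $P=\emptyset$, gives $Z=\eps_v$. Comparing the coefficients of $Y_s$ yields $\beta_{v,s}=0$, so $s\notin\pa(v)$.

Each pruning step therefore leads to another such state, and the algorithm ends with $P_v=\pa(v)$ for all $v$.
\end{proof}

\subsection{Practical concerns}

The proof is insensitive to several choices that an implementation has to make. The nodes may be visited in any order. A sweep may count as an update of $D$ either when an entry changes or when some $C^\star$ is nonempty. In both cases a reset requires some $P_v$ to grow, and $D$ is constant in a sweep without a reset, which is all that Step~2 uses.

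The certification test may also be imposed for all $c\in P_v\cup C$. This is how Wang and Drton describe it in their proof, while their pseudocode imposes it for $c\in C$. Steps~1 and~3 are unaffected. In Step~2, the extra conditions are $\E(\gamma_s^{K-1}\eps_v)=0$ for $s\in P_v$. They follow from \eqref{eq:old} when $\eps_v$ is independent of the whole vector of errors at its non-siblings, a property that \citet[Section~2.1]{wd} also use.

\section{Discussion}

On population moments, BANG can be read as a procedure that removes error terms from residuals. The proof gives each assumption on the model a definite role. Acyclicity yields the path expansion, which shows that a removed term never returns. Generic moments of degree $K$ ensure that a pair is dismissed only when its residuals are separated. The absence of bows is used once, in Step~2, to show that the process cannot stop while some residual contains an error other than its own. In particular, the invariant \eqref{eq:inv} holds for every acyclic mixed graph. It may therefore be useful for analyzing the output of BANG in the presence of bows, which we have not attempted here.

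\appendix

\section{Counterexample: a certified node need not be an ancestor}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. The second induction hypothesis in the proof of \citet[Theorem~10]{wd} asserts that $P_v$ contains only ancestors of $v$. The argument given is that the ancestors within a candidate set would have been certified earlier, at a smaller value of $l$. However, $D$ can change during a sweep, whereas $l$ is reset only at its end.

Consider the BAP with edges
\[
1\to3,\qquad 2\to3,\qquad 3\to4,\qquad 1\leftrightarrow2,\qquad 1\leftrightarrow4,\qquad 3\leftrightarrow5.
\]
Take generic parameters, and visit the nodes in the order $1,\dots,5$. While $D=0$, the residuals have supports $\{1\}$, $\{2\}$, $\{1,2,3\}$, $\{1,2,3,4\}$ and $\{5\}$. Screening dismisses only the pairs $\{1,5\}$ and $\{2,5\}$. By Step~1, a set $C$ can pass at $v$ only if $\rho_v(C)$, and hence $\eps_v$, is separated from $\gamma_c$ for all $c\in C$. So, while $D=0$:
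\begin{itemize}
\item At $v=1,2,5$, no remaining candidate has a residual separated from $\eps_v$, and no set passes.
\item At $v=3$, only the candidates $1$ and $2$ qualify. Neither passes alone, because the other stays in the support and $1\leftrightarrow2$.
\item At $v=4$, only the candidates $2$ and $5$ qualify. Neither passes alone, because $1$ and $3$ stay in the support, and $1\leftrightarrow2$ and $3\leftrightarrow5$.
\end{itemize}
The first sweep therefore certifies nothing, and the second has $l=2$. In it, $\{1,2\}$ passes at node $3$, and $\gamma_3$ becomes $\eps_3$. At node $4$, the residual $\gamma_4=Y_4$ still involves $\eps_3$, so screening keeps both $3$ and $5$. But $\rho_4(\{3,5\})=\eps_4$ is now separated from $\gamma_3=\eps_3$ and from $\gamma_5=\eps_5$. By \eqref{eq:recognize}, the set $\{3,5\}$ passes. Thus $5$ enters $P_4$ although it is not an ancestor of $4$. It has coefficient zero, the invariant \eqref{eq:inv} remains true, and the final pruning removes it.

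\end{document}
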